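# How Much Faster Than Cycle-Popping an Interruptible Exact Sampler Can Be

Claude

*Autonomous unpublished manuscript*

## Abstract

The cycle-popping algorithm of Propp and Wilson returns an exact sample from the stationary distribution of an unknown $n$-state Markov chain after $O(\tau)$ simulated transitions on average, where $\tau$ is the mean hitting time. It is also *interruptible*: the number of transitions is independent of the sample. Propp and Wilson asked whether $\tau$ can be improved, and whether many samples can be had at a discount. This paper treats both questions for interruptible samplers. On every irreducible chain, such a sampler needs $\Omega(k\tau/\log n)$ calls on average to produce $k$ independent samples, even if each call supplies an entire random map. With random maps the logarithm cannot be removed: we construct samplers, correct for all irreducible chains, that make $O(\tau/\log n)$ calls on certain chains. If calls supply single transitions, and interruptibility must hold however the duration of a call depends on the state, then the bound is $\Omega(k\tau)$ on every chain, and cycle-popping with one extra call per sample attains it.

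## 1. Introduction

An exact sampler for a Markov chain runs for a random length of time and then returns a state distributed according to the stationary distribution $\pi$. If the running time is correlated with the output, a user who abandons long runs receives biased samples. Fill [7] called a sampler *interruptible* when the two are independent. Coupling from the past generally lacks this property. The cycle-popping algorithm of Propp and Wilson [14] has it, works for every irreducible chain, and simulates fewer than $22\tau$ transitions on average. Here
$$\tau=\sum_{r,v}\pi(r)\pi(v)E_rT_v$$
is the mean hitting time, $E_rT_v$ is the expected time to reach $v$ from $r$, and $E_vT_v=0$.

Propp and Wilson close their paper by asking whether a random state can be found more quickly than $\tau$, and whether there are economies of scale when many samples are wanted. We show that, as long as interruptibility is kept, neither kind of saving can exceed a factor $O(\log n)$. This holds for each individual chain, even if the sampler was designed with that chain in mind.

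A chain on $n\ge2$ states can be given to the sampler in two ways. In the *active setting*, the sampler calls `RandomSuccessor(v)`, which returns an independent sample from row $v$ of the transition matrix $P$. In the *map setting*, it calls `RandomMap()`, which returns an independent map $f$ from the state space to itself, drawn from an unknown probability vector $w=(w_f)$. Then $P_{rv}=\sum_{f(r)=v}w_f$. An active sampler can be run in the map setting by reading one value from each map, and every $P$ arises from some $w$.

The sampler knows $n$ and may use private randomness and unlimited computation. We count only its number $N$ of calls. It is an *interruptible $k$-sampler* if, whenever $P$ is irreducible, it halts almost surely and returns $k$ independent samples from $\pi$ that are jointly independent of $N$.

Propp and Wilson point out that cycle-popping may cease to be interruptible when calls at different states take different amounts of time [14, section 8]. Let $N_v$ be the number of calls at $v$. We call an active sampler *robustly interruptible* if its output is independent of the vector $(N_v)$. This is the same as being interruptible for every assignment of durations to states, since rationally independent durations allow $(N_v)$ to be recovered from the total time.

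Section 2 proves the general lower bound. Section 3 determines the cost of robustly interruptible sampling on every chain, up to an absolute constant factor. Sections 4 and 5 show that the logarithm in the general bound is necessary in the map setting. Table 1 collects the results. In the active setting without robustness, a gap of order $\log n$ remains.

| Setting | Requirement | Lower bound, every chain | Upper bound |
|---|---|---|---|
| active | interruptible | $k\tau/(2e(1+\ln n))$ | $22k\tau$, every chain [14] |
| map | interruptible | $k\tau/(2e(1+\ln n))$ | $O(k\tau/\log n)$, some chains |
| active | robustly interruptible | $k(\tau+1)/(2e)$ | $k(22\tau+1)$, every chain |

Table 1: Expected number of calls for $k$ independent samples from an irreducible chain.

### 1.1. A Two-State Example

Suppose a chain leaves state 1 with probability $p$ and state 2 with probability $q$. The probability that a sampler halts within $t$ calls is a polynomial $F(p,q)$. If the sampler is interruptible, the probability that it does so with output 1 is $Fq/(p+q)$. This too is a polynomial, so $p+q$ divides $F$.

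Thus $F$ vanishes at a point, outside the set of Markov chains, within distance $p+q$ of the true one. But a probability determined by $t$ calls changes appreciably only over distances of order $1/t$. So $F(p,q)$ is small unless $t$ is of order at least $1/(p+q)=\tau$. For larger chains we will find one zero for each nontrivial eigenvalue, and the zeros reinforce one another.

### 1.2. History of the Problem

Asmussen, Glynn, and Thorisson [2] showed that exact sampling from an unknown chain is possible, and Lovász and Winkler [10] did it in time polynomial in the maximum hitting time. Aldous [1] gave an approximate sampler and a lower bound; Propp and Wilson left open how that bound compares with $\tau$. Benjamini and Morris [4] studied the worst-case cost of approximate sampling. Göbel, Liu, Manurangsi, and Pappik [8] obtain fast exact samplers when transition probabilities can be computed, which our model does not allow. Independence of output and running time has also been studied as a defense against timing attacks [3].

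The closest earlier work is that of Crank and Fill [6]. They proved that an interruptible sampler that only watches the chain needs $n$ trajectories. Their proof factors the sampler's output probabilities through the tree polynomials, and Lemma 2 below is a version of that step. They did not bound running times, which we do by locating the zeros that the factorization forces.

Complex analysis was applied to simulation from unknown coins by Nacu and Peres [13]. The sampler of section 4 multiplies the numerator and denominator of a rational function by a common polynomial, as do Mossel and Peres [12] and Morina, Łatuszyński, Nayar, and Wendland [11]. The difficulty here is to find a multiplier of nearly minimal cost. The pairing of a determinant at $y$ and $-y$ in section 5 is a classical device from the theory of entire functions [5].

## 2. The Lower Bound

Let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $P$ other than 1, with algebraic multiplicity, ordered so that $\gamma_i=|1-\lambda_i|$ is nondecreasing. Put
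$$W=\max_i\, i/\gamma_i .$$
The fundamental matrix $Y=(\mathrm{Id}-P+\mathbf 1\pi)^{-1}$ satisfies $\pi(v)E_rT_v=Y_{vv}-Y_{rv}$ [9]. Summing over $v$ shows that, for every $r$,
$$\tau=\sum_v\pi(v)E_rT_v=\sum_{i}\frac1{1-\lambda_i}\le W(1+\ln n).\tag{1}$$

**Theorem 1** *In either setting, every interruptible $k$-sampler satisfies, on every irreducible chain,*
$$\operatorname{Exp}[N]\ \ge\ \frac{kW}{2e}\ \ge\ \frac{k\tau}{2e(1+\ln n)} .$$

It is enough to treat the map setting. The *Laplacian* of an array $(P_{rv})$ has off-diagonal entries $-P_{rv}$ and row sums zero. Let $Z_r$ be its principal minor with row and column $r$ deleted, and let $Z=\sum_rZ_r$. By the Matrix Tree Theorem, $Z_r$ is the total weight of the spanning trees directed towards $r$. By the Markov chain tree theorem, $\pi(r)=Z_r/Z$ (see [6, section 3.1]). We regard $Z_r$ as a homogeneous polynomial of degree $n-1$ in $w$.

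Imagine that $t$ maps are drawn in advance. This exhibits $\Pr[N\le t]$ as a homogeneous polynomial
$$F_t(w)=\sum_{f_1,\dots,f_t}c(f_1,\dots,f_t)\,w_{f_1}\cdots w_{f_t},\qquad 0\le c\le1.\tag{2}$$

**Lemma 2** *$Z^k$ divides $F_t$.*

**Proof:** The probability $F_{t,r}$ of halting within $t$ calls with output $(r,\dots,r)$ also has the form (2). Interruptibility gives
$$Z^kF_{t,r}=Z_r^kF_t$$
for positive probability vectors $w$. Both sides are homogeneous of the same degree, so this is a polynomial identity. It therefore suffices to show that the $Z_r$ have no common factor.

The linear forms $P_{rv}(w)$, for $r\ne v$, are independent, as one sees from the maps that move just one state. Extend them to a system of coordinates. The nonzero polynomial $Z_r$ involves neither the added coordinates nor any $P_{rv}$ from row $r$. A common factor of all the $Z_r$ thus involves no coordinate at all. $\square$

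**Lemma 3** *Let $\varphi$ be a polynomial with $|\varphi(z)|\le(1+|z|)^t$ for all complex $z$. If $\varphi$ has at least $j\ge1$ zeros in $|z|\le\gamma$, counted with multiplicity, then $|\varphi(0)|\le(et\gamma/j)^j$. Moreover, a nonnegative integer random variable $N$ with $\Pr[N\le t]\le(et\gamma/j)^j$ for all integers $t\ge0$ has mean at least $j/(2e\gamma)$.*

**Proof:** The first claim is trivial if $t=0$ or $t\gamma\ge j$. Otherwise, Jensen's formula on the circle of radius $\rho=j/t>\gamma$ gives
$$|\varphi(0)|\le(\gamma/\rho)^j(1+\rho)^t\le(et\gamma/j)^j .$$
For the second claim, integrate $\Pr[N>x]\ge1-ex\gamma/j$ over $0\le x\le j/(e\gamma)$. $\square$

**Proof of Theorem 1:** Fix an input $w$ and a constant map $g$. Let $w_z$ be $w$ with the complex number $z$ added to $w_g$. This adds to the Laplacian a matrix that acts as $z\,\mathrm{Id}$ on vectors modulo constants. The new Laplacian therefore has eigenvalues $0$ and $1-\lambda_i+z$, and
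$$Z(w_z)=\prod_i(1-\lambda_i+z).$$
By Lemma 2, $\varphi(z)=F_t(w_z)$ has at least $ki$ zeros in $|z|\le\gamma_i$. By (2), $|\varphi(z)|\le(1+|z|)^t$. Since $\varphi(0)=\Pr[N\le t]$, Lemma 3 gives $\operatorname{Exp}[N]\ge ki/(2e\gamma_i)$. Now maximize over $i$ and apply (1). $\square$

## 3. Robustly Interruptible Samplers

When the calls at each state are accounted for separately, we can perturb one row at a time. The logarithm then disappears.

**Theorem 4** *For every robustly interruptible $k$-sampler, every irreducible chain, and every state $v$,*
$$\operatorname{Exp}[N_v]\ge\frac{k\theta_v}{2e},\qquad\text{where }\ \theta_v=\pi(v)\Big(1+\sum_r\pi(r)E_rT_v\Big).$$
*In particular, $\operatorname{Exp}[N]\ge k(\tau+1)/(2e)$.*

**Proof:** Treat all $n^2$ entries of $P$ as variables. For a vector $\nu$ of counts, let $F_\nu(P)$ be the probability of halting with $(N_r)=\nu$. This is a polynomial with nonnegative coefficients, homogeneous of degree $\nu_r$ in row $r$.

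Let $s_r$ be the sum of row $r$, and put $\widetilde Z_r=s_rZ_r$ and $\widetilde Z=\sum_r\widetilde Z_r$. These polynomials are homogeneous of degree one in every row. The factor $s_r$ is irreducible and involves $P_{rr}$, which occurs in no other $\widetilde Z_{r'}$. As in Lemma 2, it follows that the $\widetilde Z_r$ have no common factor, and then that $\widetilde Z^k$ divides $F_\nu$.

Now fix an irreducible $P$. Let $P_z$ be $P$ with $z\pi$ added to row $v$, and let $P'$ be $P$ with row $v$ replaced by $\pi$. The chain $P'$ is irreducible and has the same $Z_v$ as $P$. Its mean return time to $v$ is $1+\sum_r\pi(r)E_rT_v$, and this must equal $Z(P')/Z_v$. Hence $Z(P')=\theta_vZ(P)$, and linearity in row $v$ gives
$$\widetilde Z(P_z)=Z(P)(1+\theta_vz).$$

Let $\varphi(z)$ be the sum of $F_\nu(P_z)$ over all $\nu$ with $\nu_v\le t$ and $|\nu|\le t'$. It vanishes to order at least $k$ at $z=-1/\theta_v$. For $z\ge0$, normalizing row $v$ shows that $\varphi(z)\le(1+z)^t$. Its coefficients are nonnegative, so Lemma 3 applies. Letting $t'\to\infty$ gives
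$$\Pr[N_v\le t]\le\big(et/(k\theta_v)\big)^k,$$
and hence the bound on $\operatorname{Exp}[N_v]$. Finally, $\sum_v\theta_v=1+\tau$. $\square$

The matching upper bound comes from the procedure `RandomTree()` of [14]. It makes independent attempts. Each attempt adjoins a "death" node and pops cycles to generate a tree rooted there, and it succeeds if the death node has exactly one child.

We use two results from [14]. The child in a successful attempt has law $\pi$, and the expected total number of calls is less than $22\tau$ (Theorem 15 there). In a completed run of cycle-popping, the collection of popped cycles is independent of the resulting tree (first proof of Theorem 13 there).

**Theorem 5** *Run `RandomTree()`, make one further call at the root of the tree it returns, and output that root. This sampler is robustly interruptible and makes fewer than $22\tau+1$ calls on average.*

**Proof:** In the successful attempt, the number of calls at $v$ is the number of popped cycles through $v$, plus one unless $v$ is the root. The extra call removes this exception. Success is an event determined by the tree, so the popped cycles remain independent of the root when we condition on it. The number of failed attempts and the calls they made are also independent of the root. $\square$

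Repeating this sampler $k$ times is therefore within a factor $44e<120$ of the best robustly interruptible $k$-sampler, for every chain and every $k$.

## 4. A Sampler That Saves the Logarithm

In view of Theorem 4, one might expect the logarithm in Theorem 1 to be an artifact of the proof. In the map setting it is not.

**Theorem 6** *There is an absolute constant $C$ with the following property. For infinitely many $n$, there are an interruptible $1$-sampler for $n$-state chains in the map setting, and an irreducible input, on which $\operatorname{Exp}[N]\le C\tau/\ln n$.*

The sampler draws a block of maps and returns $r$ with probability proportional to $Z_r(w)\Pi(w)$, for a polynomial $\Pi$ that does not depend on $r$. We allow $\Pi$ to have negative coefficients, but every product $Z_r\Pi$ must have nonnegative ones.

### 4.1. The Chains

Let $K$ be a large integer, $\mathcal I=\{K,K+1,\dots,K^2\}$, and $m=|\mathcal I|$. The states are a center $0$ and, for each $i\in\mathcal I$, a *leg* $\{a_i,b_i\}$. Thus $n=2m+1$. We single out the following maps:

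- $f_0$ sends each $a_i$ to $b_i$ and fixes the other states.
- $g_i$ agrees with $f_0$, except that $b_i\mapsto a_i$ and $a_i\mapsto0$.
- $h_i$ agrees with $f_0$, except that $0\mapsto b_i$.

Call the $g_i$ and $h_i$ *common*, and call all remaining maps other than $f_0$ *stray*. Let $w(x,y)$ give weight 1 to $f_0$, weight $\varepsilon x_f$ to each common map $f$, and weight $\varepsilon^2y_f$ to each stray map $f$. Our input $w^\varepsilon$ is the normalization of $w(x^0,0)$, where
$$x^0_{g_i}=\sqrt i,\qquad x^0_{h_i}=1/m .$$
Throughout this section, $K$ is fixed first and then $\varepsilon\to0$.

This chain is irreducible. A visit to leg $i$ lasts $(1+o(1))\varepsilon^{-2}/i$ steps on average, and $\pi$ concentrates on the states $b_j$. Starting from $0$, the chain makes on average one visit to each other leg before it first reaches $b_j$. By (1), for large $K$ and small $\varepsilon$,
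$$\tau\ge(1-o(1))\,\varepsilon^{-2}\sum_{K<i\le K^2}\frac1i\ \ge\ \tfrac13\,\varepsilon^{-2}\ln n.\tag{3}$$
So we need a sampler that makes $O(\varepsilon^{-2})$ calls on this input, with a constant independent of $K$.

For a stray map $f$, let $M_f$ be the $\mathcal I\times\mathcal I$ matrix with $M_f(i,j)=1$ if $f(b_i)\in\{a_j,b_j\}$, and 0 otherwise. Let $D$ be the diagonal matrix with $D(i,i)=i$, and let $u$ be the row vector with all entries $1/m$. Put
$$\Lambda=\sum_fy_f,\qquad M=\sum_fy_fM_f,\qquad A=D+\Lambda\,\mathrm{Id}-M,$$
and define polynomials in $y$ by
$$p_0=\frac{\det A}{\det D},\qquad p_j=p_0\,(uA^{-1})_j\quad(j\in\mathcal I),\qquad p=\sum_{j\in\mathcal I}p_j .$$

**Lemma 7** *There are polynomials $Z_r^*$ such that, coefficient by coefficient,*
$$Z_r(w(x,y))=\varepsilon^{\kappa_r}\big(Z_r^*(x,y)+O(\varepsilon)\big),$$
*where $\kappa_{b_j}=2m-1$ and $\kappa_0=\kappa_{a_j}=2m$. At $x=x^0$, the polynomials $Z_0^*$, $Z^*_{b_j}$, $Z^*_{a_j}$ equal $\det D$ times $p_0$, $p_j$, $\sqrt j\,p_j$ respectively.*

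**Proof:** Since $Z_r(w(x,y))$ is a polynomial in $\varepsilon,x,y$, it suffices to find its asymptotics for fixed positive $x$ and $y$.

Delete row and column $0$ from the Laplacian. The block indexed by the $a_i$ is $\mathrm{Id}+O(\varepsilon)$. Its Schur complement describes the chain observed on the $b_i$ and killed at $0$. To order $\varepsilon^2$, this chain leaves $b_i$ either by a stray map or by two successive applications of $g_i$. So the Schur complement is $\varepsilon^2(A^x+O(\varepsilon))$, where $A^x$ is $A$ with $x_{g_i}^2$ in place of $D(i,i)$. This gives $Z_0^*=\det A^x$.

The vector $(Z_r)$ satisfies the balance equations. These give
$$Z^*_{b_j}=\det A^x\sum_ix_{h_i}(A^x)^{-1}(i,j),\qquad Z^*_{a_j}=x_{g_j}Z^*_{b_j}.\qquad\square$$

In particular, each $p_j$ has nonnegative coefficients, and $p_j(0)>0$.

For power series in $y$, write $f\preceq g$ if every coefficient of $f$ is at most, in absolute value, the corresponding coefficient of $g$. The following lemma is the heart of the construction. It is proved in section 5.

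**Lemma 8** *There is an absolute constant $s$ such that, for all large $K$, some real power series $Q(y)$ with $Q(0)=1$ has these properties:*

1. *$p_jQ$ has nonnegative coefficients for every $j\in\mathcal I\cup\{0\}$;*
2. *$pQ\preceq3p(0)e^{s\Lambda}$;*
3. *$Q\preceq C_Ke^{s\Lambda}$ for some constant $C_K$.*

### 4.2. The Sampler

We use multi-index notation. In particular, $(\nu)_\beta$ denotes a product of falling factorials, and $\binom J\nu$ is a multinomial coefficient.

**Proof of Theorem 6:** We first replace $Q$ by polynomials that give strict positivity. Choose $\delta>0$ with $\delta pe^{3s\Lambda/2}\preceq p(0)e^{2s\Lambda}$. Let $Q_1$ be the truncation of $Q$ at degree $\ell$, and let $Q_2$ be the truncation of $\delta e^{3s\Lambda/2}$ at degree $\ell+2m$.

In degrees up to $\ell$, the product $p_jQ_1$ agrees with $p_jQ$. In all degrees, $p_jQ_1\preceq C'_Ke^{5s\Lambda/4}$, with $C'_K$ independent of $\ell$. So for large $\ell$:

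- $p_jQ_2$ and $p_j(Q_1+Q_2)$ have strictly positive coefficients in all degrees up to $\ell+2m$;
- $pQ_1\preceq3p(0)e^{2s\Lambda}$ and $pQ_2\preceq p(0)e^{2s\Lambda}$.

Fix such an $\ell$. Put $Z^*=\sum_jZ^*_{b_j}$ and $\zeta=Z^*(x^0,0)$. Only finitely many coefficients are involved, so there is a compact neighborhood $\mathcal N$ of $x^0$ on which the first statement holds with $Z_r^*(x,\cdot)$ in place of $p_j$, for every $r$, and on which
$$Z^*(x,\cdot)Q_1\preceq4\zeta e^{2s\Lambda},\qquad Z^*(x,\cdot)Q_2\preceq2\zeta e^{2s\Lambda}.\tag{4}$$
Choose continuous functions $\chi_1,\chi_2$ with values in $[0,1]$ and supports in $\mathcal N$, such that $\chi_1(x^0)=1$ and $\chi_2=1$ on a neighborhood of the support of $\chi_1$.

The block length will be $J=\lceil2s/\varepsilon^2\rceil$. For a vector $\nu$ of counts indexed by maps, let $\xi$ be its common part divided by $\varepsilon J$, and let $\alpha$ be its stray part. For a series $f=\sum f_\alpha y^\alpha$, put $\widehat f(\alpha)=\alpha!\,f_\alpha/(2s)^{|\alpha|}$. Define
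$$\Theta(\nu)=\sum_{l=1}^2\chi_l(\xi)\widehat{Q_l}(\alpha),\qquad \Pi(w)=\frac{1}{7\zeta\varepsilon^{2m-1}}\sum_{|\nu|=J-2m}\binom{J-2m}{\nu}\Theta(\nu)w^\nu .$$
Define numbers $\phi_r(\nu)$ by
$$Z_r\Pi=\sum_{|\nu|=J}\binom J\nu\phi_r(\nu)w^\nu.\tag{5}$$
We claim that, for small $\varepsilon$, they are nonnegative and $\sum_r\phi_r(\nu)\le1$.

Writing $Z_r=\sum_\beta Z_{r,\beta}w^\beta$, we have
$$7\zeta\varepsilon^{2m-1}\phi_r(\nu)=\sum_{\beta\le\nu}Z_{r,\beta}\frac{(\nu)_\beta}{(J)_{2m}}\Theta(\nu-\beta).\tag{6}$$
This vanishes unless $\xi$ and $\alpha$ lie in fixed bounded sets. Let $\beta'$ and $\beta''$ be the common and stray parts of $\beta$. Uniformly on those sets,
$$\frac{(\nu)_\beta}{(J)_{2m}}=\varepsilon^{|\beta'|+2|\beta''|}\Big(\xi^{\beta'}(\alpha)_{\beta''}(2s)^{-|\beta''|}+o(1)\Big).$$
Lemma 7 identifies the terms of (6) with the smallest power of $\varepsilon$. Since the $\chi_l$ are uniformly continuous, we obtain, uniformly in $\nu$,
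$$7\zeta\,\varepsilon^{2m-1-\kappa_r}\phi_r(\nu)=\sum_{l=1}^2\chi_l(\xi)\,\widehat{Z_r^*(\xi,\cdot)Q_l}(\alpha)+o(1).\tag{7}$$

If $Q_1$ contributes to no term of (6), then every term is nonnegative. If it does contribute, then $|\alpha|\le\ell+2m$ and, for small $\varepsilon$, $\chi_2(\xi)=1$. In that case $\chi_1(\xi)Q_1+Q_2$ is a convex combination of $Q_2$ and $Q_1+Q_2$, so the main term of (7) is bounded below by a positive number independent of $\varepsilon$. Thus $\phi_r(\nu)\ge0$. By (4) and (7), $\sum_r\phi_r(\nu)\le6/7+o(1)$. This proves the claim.

The sampler is shown in Figure 1.

```
repeat n times
    call RandomMap() J times, and let ν count the maps obtained
    choose state r with probability φ_r(ν), or else choose nothing
    if a state was chosen, return it
return the output of cycle-popping, run on fresh maps
```
Figure 1: The sampler of Theorem 6.

By (5), on any input a block returns $r$ with probability $Z_r(w)\Pi(w)$. For irreducible inputs this is proportional to $\pi(r)$. Every block makes the same number of calls, and the last line is interruptible, so the whole procedure is an interruptible $1$-sampler.

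On the input $w^\varepsilon$ we have $\alpha=0$, and $\xi\to x^0$ in probability because $\varepsilon J\to\infty$. By (7), the probability that a block succeeds tends to $(1+\delta)/7$. For small $\varepsilon$, therefore,
$$\operatorname{Exp}[N]\le8J+(7/8)^n\,22\tau .$$
By (3), this is $O(\tau/\ln n)$. $\square$

## 5. Construction of the Multiplier

It remains to prove Lemma 8. For each $R\ge K$ we build a polynomial $q_R$ that nearly cancels the contribution of the legs $i\ge R$. It gives positivity in degrees up to $8R$. We then add the $q_R$ with weights chosen so that, in each degree, a good term outweighs all the bad ones.

In this section $y$ is complex and $\|y\|=\sum_f|y_f|$. The norm of a matrix is its largest absolute row sum. Thus $L=\Lambda\,\mathrm{Id}-M$ has $\|L\|\le2\|y\|$. We fix the constants
$$\eta=e^{-5}/8,\qquad t=48/\eta,$$
and write
$$\langle f\rangle_\alpha=\alpha!\,t^{-|\alpha|}\times\big(\text{the coefficient of }y^\alpha\text{ in }fe^{t\Lambda}\big).$$
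Expanding $\Lambda^R$ shows that
$$\langle\Lambda^Rf\rangle_\alpha=(|\alpha|)_R\,t^{-R}\times\big(\text{a weighted average of }\langle f\rangle_{\alpha'}\text{ with }|\alpha'|=|\alpha|-R\big).\tag{8}$$
The left side is zero when $R>|\alpha|$.

**Lemma 9** *(a) If $f$ is analytic and $|f|\le B$ on the ball $\|y\|\le\eta|\alpha|/8$, then $|\langle f\rangle_\alpha|\le2B$.*

*(b) If $f$ is entire and $|f(y)|\le Be^{c\|y\|}$, then $f\preceq Be^{c'\Lambda}$, where $c'=e^{c+1}$.*

**Proof:** Suppose $|f|\le B$ on the ball of radius $\rho$, and let $|\beta|=d\ge1$. Cauchy's estimate on the polydisc with radii $\rho\beta/d$ gives
$$|f_\beta|\le B\rho^{-d}d^d/\beta^\beta\le B(e/\rho)^d\,d!/\beta! .$$
That is, $f\preceq B\sum_d(e\Lambda/\rho)^d$. For (a), take $\rho=\eta|\alpha|/8=6|\alpha|/t$, use (8), and note that $e/6<1/2$. For (b), take $\rho=d$ for the coefficients of degree $d$. $\square$

For an integer $R\ge K$, let $U=\{i\in\mathcal I:i\ge R\}$ and $V=\mathcal I\setminus U$. Put
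$$\Delta_R=\det A_{UU}/\det D_{UU},$$
with $\Delta_R=1$ if $U$ is empty. Note that $\Delta_K=p_0$.

**Lemma 10** *On the ball $\|y\|\le R/8$:*

*(a) $\Delta_R(y)\Delta_R(-y)=e^{\psi(y)}$, where $\psi$ is analytic and $|\psi(y)|\le2\|y\|$;*

*(b) $|\Delta_{R'}|\le4^R|\Delta_R|$ for $K\le R'\le R$, and $|p_j|\le3\cdot4^R|\Delta_R|$ for every $j$.*

**Proof:** (a) The matrix $X=D_{UU}^{-1}L_{UU}$ has norm at most $1/4$. The product in question is $\det(\mathrm{Id}-X^2)$, so we take $\psi=-\sum_{l\ge1}\operatorname{tr}(X^{2l})/l$.

Write $\operatorname{tr}X^h$ as a sum over closed walks $i_1,\dots,i_h$. Bound $1/(i_1\cdots i_h)$ by the average of $i_1^{-h},\dots,i_h^{-h}$. Cyclic symmetry then gives, for $h\ge2$,
$$|\operatorname{tr}X^h|\le(2\|y\|)^h\sum_{i\ge R}i^{-h}\le2R\,(2\|y\|/R)^h .$$
Summing over even $h$ yields $|\psi|\le9\|y\|^2/R\le2\|y\|$.

(b) Suppose $\|L'\|\le R/2$. The Schur complement of the $UU$ block of $D+L'$ is $D_{VV}$ plus a matrix of norm at most $R/2+(R/2)^2(2/R)=R$. A determinant is at most the product of its absolute row sums. Hence the determinant of this complement, divided by $\det D_{VV}$, has modulus at most
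$$\prod_{i=1}^{R-1}(1+R/i)\le4^R.\tag{9}$$
Applying this argument to $L'=L$, restricted to indices at least $R'$, proves the first claim. It also covers $p_0=\Delta_K$.

For $j\in\mathcal I$, let $\mathbf e_j$ be the $j$th unit column vector. Then
$$p_j\det D=\det(A+\mathbf e_ju)-\det A .$$
Apply (9) to $L'=L+\mathbf e_ju$ and to $L'=L$. The rank-one term multiplies $\det A_{UU}$ by a factor of modulus at most $1+\|A_{UU}^{-1}\|\le2$, and the second claim follows. $\square$

**Lemma 11** *There are an absolute constant $C_1$ and real polynomials $q_R$, with $q_R(0)=1$ and with $q_R=1$ for $R>K^2$, such that:*

*(a) $|p_jq_R|\le e^{C_1(R+\|y\|)}$ for all $y$ and $j$;*

*(b) $|\Delta_Rq_R-1|\le e^{-4R}$ when $\|y\|\le\eta R$.*

**Proof:** Let $G_d$ be the homogeneous part of degree $d$ of $e^{-\psi}$, and put
$$q_R(y)=\Delta_R(-y)\sum_{d\le R}G_d(y).$$
By Lemma 10(a) and Cauchy's estimate, $|G_d(y)|\le e^{2\rho}(\|y\|/\rho)^d$ whenever $0<\rho\le R/8$.

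Taking $\rho=d/8$ for $1\le d\le R$ shows that $|G_d(y)|\le(11\|y\|)^d/d!$. So the truncated sum has modulus at most $e^{11\|y\|}$ everywhere. With $S=\max(R,\lceil8\|y\|\rceil)$, Lemma 10 gives
$$|p_j(y)\Delta_R(-y)|\le3\cdot16^S|\Delta_S(y)\Delta_S(-y)|\le3\cdot16^Se^{2\|y\|}.$$
This proves (a).

For (b), take $\rho=R/8$. Then
$$|\Delta_Rq_R-1|=\Big|e^\psi\sum_{d>R}G_d\Big|\le e^{R/2}\sum_{d>R}(8\eta)^d\le e^{-4R}.\qquad\square$$

**Lemma 12** *If $K$ is large, $R\ge K$, and $|\alpha|\le8R$, then $\langle p_jq_R\rangle_\alpha\ge e^{-R}$ for every $j\in\mathcal I\cup\{0\}$.*

**Proof:** By Lemmas 9(a), 10(b), and 11(b), replacing $p_jq_R$ by $p_j/\Delta_R$ changes $\langle\cdot\rangle_\alpha$ by at most $6\cdot4^Re^{-4R}$. We show that $p_j/\Delta_R$ is a Laplace transform of something positive.

For $y\ge0$, the numbers $p_j\det D$ are the tree polynomials of the continuous-time chain on $\mathcal I\cup\{0\}$ with rates
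$$c(i,j)=M(i,j),\qquad c(i,0)=i+\sum_{f(b_i)=0}y_f,\qquad c(0,j)=1/m .$$
Eliminating $U$ leaves a chain on $V\cup\{0\}$ with rates
$$c'(r,r')=c(r,r')+c(r,U)\,\Gamma\,c(U,r'),\qquad \Gamma=A_{UU}^{-1}.$$
Let $Z'_r$ be its tree polynomials. Schur's determinant formula and the balance equations give
$$\frac{p_j}{\Delta_R}=\frac{Z'_j}{\det D_{VV}}\quad(j\notin U),\qquad \frac{p_j}{\Delta_R}=\sum_{r\in V\cup\{0\}}\frac{Z'_r\,\big(c(r,U)\Gamma\big)_j}{\det D_{VV}}\quad(j\in U).\tag{10}$$
The right sides are polynomials with nonnegative coefficients in $y$ and the entries of $\Gamma$.

Let $\Psi_j(\sigma,y)$ be the result of substituting for $\Gamma$ in (10) the matrix
$$\Gamma(\sigma,y)=\big((D+\sigma\,\mathrm{Id}-M)_{UU}\big)^{-1}=\int_0^\infty e^{-\theta\sigma}e^{-\theta(D-M)_{UU}}\,d\theta .$$
Thus $p_j/\Delta_R=\Psi_j(\Lambda,y)$. Since $D$ is diagonal, the entries of the matrix exponential have nonnegative coefficients in $y$. Products of Laplace transforms correspond to convolutions, so
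$$\Psi_j(\sigma,y)=\int_{[0,\infty)}e^{-\theta\sigma}\mu_j(d\theta,y),$$
where $\mu_j$ is a power series in $y$ whose coefficients are nonnegative measures. We put $\sigma=\Lambda$ and split this integral at $\theta=t$.

*The part $\theta>t$.* First take $y\ge0$ with $\|y\|\le R/8$, and $\sigma=-R/2$. The Neumann series converges and gives $\|\Gamma D_{UU}\|\le8/3$. The total $c$-rate out of $i\in U$ is at most $9i/8$. Hence the total $c'$-rate is at most $i+3\|y\|$ out of $i\in V$, and at most 3 out of $0$.

By (9), $Z'_r/\det D_{VV}\le3\cdot4^R$. The sum in (10) has at most $R$ terms, and in each of them $(c(r,U)\Gamma)_j\le1$. So $\Psi_j(-R/2,y)\le3R\,4^R$.

Now let $y$ be complex with $\|y\|\le R/8$. For $\theta>t$ we have $|e^{-\theta\Lambda}|\le e^{-3tR/8}e^{\theta R/2}$. This part of the integral therefore has modulus at most $3R\,4^Re^{-3tR/8}\le e^{-3R}$. By Lemma 9(a), it contributes at most $2e^{-3R}$ in modulus to $\langle p_j/\Delta_R\rangle_\alpha$.

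*The part $\theta\le t$.* Here $e^{(t-\theta)\Lambda}$ has nonnegative coefficients, so we get a lower bound by keeping a single term of $\mu_j$. We use the tree in which every non-root vertex of $V$ points to $0$.

- For $j=0$, it gives an atom of mass 1 at $\theta=0$.
- For $j\in V$, it gives an atom of mass $1/(mj)$ at $\theta=0$.
- For $j\in U$, the term $r=0$ of (10) gives the measure $m^{-1}e^{-j\theta}d\theta$. Its contribution is $m^{-1}\int_0^te^{-j\theta}(1-\theta/t)^{|\alpha|}d\theta$.

We have $m,j\le K^2\le R^2$. Restricting the last integral to $\theta\le R^{-2}$ shows that the contribution is at least $R^{-4}/6$ in every case. Altogether, for large $K$,
$$\langle p_jq_R\rangle_\alpha\ge R^{-4}/6-2e^{-3R}-6\cdot4^Re^{-4R}\ge e^{-R}.\qquad\square$$

**Proof of Lemma 8:** Let $C_2=16e^{3+2C_1}$, and put
$$q=q_K+\sum_{R>K}\Big(\frac{C_2t\Lambda}{R}\Big)^Rq_R,\qquad Q=qe^{t\Lambda}.$$
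Then $Q(0)=1$.

For property 1 we must show that $\langle p_jq\rangle_\alpha\ge0$. By (8), the $R$th term is $\omega_R$ times an average of values $\langle p_jq_R\rangle_{\alpha'}$ with $|\alpha'|\le|\alpha|$, where
$$\omega_K=1,\qquad \omega_R=(C_2/R)^R(|\alpha|)_R\quad(R>K).$$
Let $S=\lceil|\alpha|/8\rceil$. By Lemma 12, each term with $R\ge S$ is at least $\omega_Re^{-R}\ge0$. If $S\le K$ we are done.

Otherwise $4S\le|\alpha|\le8S$. For $R<S$ we have $\omega_R\le(8C_2S/R)^R\le(8eC_2)^S$, and Lemmas 9(a) and 11(a) bound the corresponding average by $2e^{2C_1S}$. So the terms with $R<S$ have total modulus at most
$$2S\,(8e^{1+2C_1}C_2)^S\le(C_2/e)^{2S}.$$
On the other hand, $\omega_{2S}\ge C_2^{2S}$, so the single term $R=2S$ is at least $(C_2/e)^{2S}$. This proves property 1.

For property 2, note that $m\le e^K$ and $p(0)\ge K^{-2}\ge e^{-K}$. Lemma 11(a) then gives
$$|pq_R|\le p(0)e^{(C_1+2)R+C_1\|y\|}.\tag{11}$$
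Since $R^R\ge R!$, the terms of $pq$ with $R>K$ sum in modulus to at most $p(0)e^{C_3\|y\|}$, for an absolute constant $C_3$. After enlarging $C_3$, (11) gives the same bound for $pq_K$ when $\|y\|>\eta K$.

When $\|y\|\le\eta K$, we have $pq_K=(uA^{-1}\mathbf1)\,\Delta_Kq_K$, and
$$|uA^{-1}\mathbf1|=|uD^{-1}(\mathrm{Id}+LD^{-1})^{-1}\mathbf1|\le\tfrac43\,p(0).$$
By Lemma 11(b), $|pq_K|\le2p(0)$ there. Thus $|pq|\le3p(0)e^{C_3\|y\|}$ everywhere. Lemma 9(b) gives property 2 for any $s\ge t+e^{C_3+1}$.

Finally, $q$ is a polynomial plus $\sum_{R>K^2}(C_2t\Lambda/R)^R$. So property 3 holds provided also that $s\ge t+C_2t$. $\square$

## 6. Caveats and Comments

The proofs of Theorems 1 and 4 use correctness and interruptibility only to obtain polynomial identities. It is enough that these hold on some nonempty open set of inputs. So the bounds persist for a sampler that is promised, for instance, that `RandomMap()` returns a constant map more than half the time. Under that promise, coupling from the past makes fewer than two calls on average. Theorem 1 therefore really does depend on interruptibility.

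A promise that confines the input to a lower-dimensional set, such as reversibility, is not covered. Nor are samplers that can also simulate the time-reversed chain, as Fill's algorithm [7] does.

The sampler of Theorem 6 is correct on all irreducible inputs, but it is tuned to be fast on one, and we have counted only its calls. Its purpose is to show that the ratio of $\tau$ to the cost of an interruptible sampler in the map setting can reach order $\log n$, the most that Theorem 1 allows.

## Open Problems

The main question left open is whether the logarithm can also be saved in the active setting. Theorem 4 shows that a sampler saving an unbounded factor could not be robustly interruptible. Our construction does not transfer directly, since one random map tests for stray transitions out of all states at once.

It would also be interesting to know whether the saving occurs on a natural chain. Simple random walk on the square two-dimensional torus with $n$ vertices is a candidate, since there $W$ is of order $n$ and $\tau$ is of order $n\log n$.
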